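# Sharp Local Optimality Conditions for Pickup-and-Delivery Traveling Salesman Problems with Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the turning points of shortest tours through compact neighborhoods that may overlap. At a turning point of angle θ in the plane, we show that some neighborhood served there cannot leave the point along a connected subset of a wedge centered on the angle bisector. Without order constraints, the wedge may have any opening below (π+θ)/2, which improves on the opening θ in the local condition of Gao, Wei and Walteros. With pickups and deliveries, the threshold is (π−θ)/2 for the 1-M-1 and uncapacitated M-M versions, and min{π/3, (π−θ)/2} for the uncapacitated 1-1 version. All thresholds are best possible for every θ. We also show that the earlier condition can fail for connected nonconvex neighborhoods, and we repair it. Finally, for balls in dimension d ≥ 3 without order constraints, we prove that the optimal opening of the corresponding cone has order $d^{-3/2}$.

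**Keywords:** pickup-and-delivery, traveling salesman problem with neighborhoods, close-enough traveling salesman problem, optimality conditions, reflection law.

## 1 Introduction

In the *traveling salesman problem with neighborhoods* (TSPN), a vehicle may serve each customer anywhere in a given compact set, and a shortest closed tour is sought. The *pickup-and-delivery* version (PDTSPN) also restricts the order of service. When a single smooth neighborhood is served at a turning point, the tour obeys the law of reflection there. Overlapping neighborhoods are harder to analyze, since several of them may jointly force a turn that none forces alone.

Gao, Wei and Walteros (2023) addressed this situation in their main local result, which we call the *GWW theorem*. We use the statement given as Theorem 1 of their preprint. Let $p$ be a turning point of an optimal planar TSPN tour, preceded by $a$ and followed by $b$. Call a neighborhood *active* if it contains $p$ and misses the part of the tour from $b$ back to $a$. The theorem makes two assertions:

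1. Some active neighborhood meets the path $a\to p\to b$ only at $p$.
2. If all active neighborhoods are connected, one of them meets the triangle $apb$ only at $p$.

In this study, we determine exactly which wedges can take the place of that triangle, both with and without pickup-and-delivery requirements.

### 1.1 Literature review

#### 1.1.1 Pickup-and-delivery literature.

The usual versions of the single-vehicle problem are the *one-to-one* (1-1) version of Kalantari et al. (1985), the *one-to-many-to-one* (1-M-1) version of Mosheiov (1994), and the *many-to-many* (M-M) version of Hernández-Pérez and Salazar-González (2004). Gao et al. (2023) combined these with neighborhoods, and a later erratum corrects the Benders cuts of their algorithm. Their local condition is stated for tours without order constraints.

#### 1.1.2 TSPN literature.

The problem goes back to Arkin and Hassin (1994). Behdani and Smith (2014) showed that optimal tours turn only on neighborhood boundaries, and the GWW theorem is the strongest refinement for general shapes that we know. Exact algorithms include those of Coutinho et al. (2016) for disks and balls and of Fekete et al. (2026) for polygons. Birgin et al. (2026) optimize one visiting point at a time and observe that coinciding points can stall such a method.

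For a fixed sequence of convex polygons, Dror et al. (2003) gave local optimality conditions and proved that they imply global optimality. Burago et al. (1998) represent shortest paths through a fixed sequence of convex sets as geodesics in a glued space; see also Alexander et al. (2019). Unfolding a path is classical, as is the angle threshold π for a geodesic through the apex of a cone (Burago et al., 2001). We use both ideas, and we claim no novelty for the fixed-order convex case of Theorem 1 below. Section 4 adapts the cross-polytope search curve of Antoniadis et al. (2022) and uses an inequality of Nazarov, published by Ghomi and Wenk (2024).

### 1.2 Contributions

1. For compact planar neighborhoods, we characterize the wedges that are always excluded at a turning point, in the sense described in the abstract (Theorem 2). The result covers TSPN, precedence constraints of any height, and constraints that keep a single stock nonnegative. Its thresholds do not depend on the number of neighborhoods.

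2. For TSPN, we recover the first assertion of the GWW theorem and enlarge the opening from θ to any value below (π+θ)/2 (Corollary 1). The second assertion turns out to be false as stated (Proposition 1). It does hold for convex neighborhoods, and for connected ones when the rest of the tour stays out of the triangle.

3. We give an angular condition that is necessary for local optimality in every dimension and under arbitrary order constraints. It is also sufficient for locally star-shaped neighborhoods (Theorem 1). For planar TSPN with convex neighborhoods, two customers per turning point certify it (Corollary 2).

4. For TSPN with balls in $\mathbb R^d$, $d\ge3$, we determine the opening of the excluded cone up to absolute constants, uniformly in θ (Theorem 3).

Section 2 describes the problem and proves the angular condition. Section 3 treats the plane, Section 4 treats higher dimensions, and Section 5 concludes.

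## 2 Problem Description

### 2.1 Preliminaries

An instance consists of a depot $p_0\in\mathbb R^d$ with $d\ge 2$, nonempty compact neighborhoods $U_1,\dots,U_n$, and a nonempty set Σ of allowed visiting orders. A *tour* $\gamma=(\sigma,x)$ consists of an order $\sigma\in\Sigma$ and service points $x_i\in U_i$. It traces the closed polygon
$$p_0,\ x_{\sigma(1)},\ \dots,\ x_{\sigma(n)},\ p_0, \tag{1}$$
which we also denote by γ. Two choices of Σ are of particular interest.

**Definition 1 (Order Models).**

- In the *precedence model of height $h$*, Σ consists of the linear extensions of a partial order whose chains have at most $h$ elements.
- In the *stock model*, numbers $q_0\ge0$ and $q_1,\dots,q_n$ are given. The set Σ consists of the orders with $q_0+\sum_{j\le k}q_{\sigma(j)}\ge0$ for every $k$.

Height 1 is TSPN, and the uncapacitated 1-1 version has height 2. The uncapacitated M-M version is a stock model in which the stock is the load. Here "uncapacitated" means that the capacity never binds, as Gao et al. (2023) assume. The 1-M-1 version is a stock model in which the stock is the free capacity.

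**Definition 2 (Stops and Turning Points).** A *stop* is a maximal run of equal consecutive points in (1). Its *block* $J$ is the set of customers in that run. For a stop other than the first and last, we define:

- its location $p$, and the locations $a$ and $b$ of the preceding and following stops;
- the unit vectors $u_a$ and $u_b$ pointing from $p$ toward $a$ and $b$;
- the angle $\theta=\angle(u_a,u_b)\in[0,\pi]$;
- the path $P=[a,p]\cup[p,b]$ and the triangle $T=\operatorname{conv}\{a,p,b\}$.

Such a stop is a *turning point* if $\theta<\pi$. When discussing one stop, we take $p$ as the origin.

**Definition 3 (Local Optimality).** A *rearrangement* of σ is an order in Σ obtained by permuting customers within blocks. An ordering of a block is *admissible* if some rearrangement induces it. The tour is *locally optimal* if, for some $\eta>0$, there is no shorter tour $(\sigma',x')$ such that σ′ is a rearrangement and $\max_i|x_i'-x_i|<\eta$.

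Every optimal tour is locally optimal.

**Definition 4 (Branches and Feasible Directions).** Let $p=x_i$. A *branch* of $U_i$ is a compact connected subset of $U_i$ that contains $p$ and at least one other point. A unit vector $u$ is a *feasible direction* if $[p,p+\varepsilon u]\subseteq U_i$ for some $\varepsilon>0$. We write $D_i$ for the set of these directions. The set $U_i$ is *locally star-shaped* at $p$ if $[p,y]\subseteq U_i$ for all $y\in U_i$ sufficiently close to $p$.

Finite unions of compact convex sets, including all polygonal regions, are locally star-shaped at each of their points. Every branch contains branches of arbitrarily small diameter, by the boundary bumping theorem (Nadler, 1992, Chapter V).

### 2.2 Solution Characterization

For nonzero vectors $v_1,\dots,v_m$, define the *angular length*
$$S(v_1,\dots,v_m)=\angle(u_a,v_1)+\sum_{j=1}^{m-1}\angle(v_j,v_{j+1})+\angle(v_m,u_b).$$
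Let $\varphi_j$ be the sum of the first $j$ of these $m+1$ angles, so that $\varphi_0=0$ and $\varphi_{m+1}=S$. The triangle inequality on the sphere gives $S\ge\theta$. The next two lemmas explain the role of the threshold π.

**Lemma 1.** *Suppose that $S=S(z_1,\dots,z_m)<\pi$ and that, for some $\varepsilon>0$,*
$$|z_j|\cos(\varphi_j-S/2)=\varepsilon\qquad(j=1,\dots,m). \tag{2}$$
*Put $R=\varepsilon/\cos(S/2)$, $z_0=Ru_a$ and $z_{m+1}=Ru_b$. If $R\le\min\{|a|,|b|\}$, then the path $a,z_0,\dots,z_{m+1},b$ is shorter than $P$.*

*Proof.* Consider the planar points with polar coordinates $(|z_j|,\varphi_j-S/2)$ for $0\le j\le m+1$. They lie in order on a line at distance ε from the origin. By the law of cosines, their consecutive distances equal those of the $z_j$. The path from $z_0$ to $z_{m+1}$ therefore has length $2R\sin(S/2)<2R$. □

**Lemma 2.** *If some $v_j$ is zero, or if $S(v_1,\dots,v_m)\ge\pi$, then*
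$$\sum_{j=1}^{m-1}|v_{j+1}-v_j|-\langle u_a,v_1\rangle-\langle u_b,v_m\rangle\ge0. \tag{3}$$

*Proof.* If some $v_j$ is zero, the sum is at least $|v_1|+|v_m|$, which suffices.

Otherwise, put $\psi_j=\min\{\varphi_j,\pi\}$ and $t_j=|v_j|\cos\psi_j$. We have $0\le\psi_{j+1}-\psi_j\le\angle(v_j,v_{j+1})$. Comparison with the planar points of polar coordinates $(|v_j|,\psi_j)$ thus gives $|v_{j+1}-v_j|\ge t_j-t_{j+1}$. Hence the sum is at least $t_1-t_m$.

Now $t_1=\langle u_a,v_1\rangle$. Also, $S\ge\pi$ implies $\angle(v_m,u_b)\ge\pi-\psi_m$, so $\langle u_b,v_m\rangle\le-t_m$. □

In a general connected neighborhood, the direction of a point cannot be chosen independently of its norm. We therefore solve (2) with the Poincaré–Miranda theorem (see Kulpa, 1997). It states that a continuous map $F:[0,1]^m\to\mathbb R^m$ has a zero if, for every $j$, we have $F_j\le0$ on the face $t_j=0$ and $F_j\ge0$ on the face $t_j=1$.

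**Theorem 1.** *Let γ be a tour in $\mathbb R^d$, with Σ arbitrary.*

*(i) Suppose that γ is locally optimal. At a turning point, list the block in any admissible ordering, and let $C_1,\dots,C_m$ be branches of the corresponding neighborhoods. Then*
$$\sup\{S(z_1,\dots,z_m): z_j\in C_j\setminus\{0\}\}\ge\pi .$$

*(ii) Suppose that each $U_i$ is locally star-shaped at $x_i$. Then γ is locally optimal if and only if $S(u_1,\dots,u_m)\ge\pi$ at every turning point, for every admissible ordering and every choice of feasible directions $u_j$ of the corresponding neighborhoods. For convex neighborhoods, this condition makes γ shortest among all tours whose order is a rearrangement.*

*Proof.* (i) Suppose that the supremum is less than some $s<\pi$. Choose $R>0$ smaller than η, $|a|$, $|b|$, and each of the numbers $\max_{z\in C_j}|z|$. Put $\varepsilon=R\cos(s/2)$ and $A=\{z:\varepsilon\le|z|\le R\}$.

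For $\delta>0$, the open δ-neighborhood of $C_j$ is connected and hence path connected. It therefore contains a path $g_j:[0,1]\to A$ with $|g_j(0)|=\varepsilon$ and $|g_j(1)|=R$. By compactness and the continuity of $S$ on $A^m$, we have $S\le s$ on the product of these paths when δ is small. For $z_j=g_j(t_j)$, define
$$F_j(t)=|z_j|\cos(\varphi_j-S/2)-\varepsilon .$$
Since $|\varphi_j-S/2|\le s/2$, the Poincaré–Miranda conditions hold, and $F$ has a zero.

Letting $\delta\to0$ along a subsequence, we obtain points $z_j\in C_j\cap A$ that satisfy (2). By Lemma 1, serving the block at these points shortens the tour. This contradicts local optimality.

(ii) Necessity follows by applying (i) to segments.

For sufficiency, take a tour $(\sigma',x')$ whose order is a rearrangement, and put $v_i=x_i'-x_i$. If $x'$ is close enough to $x$, each $v_i$ is zero or a positive multiple of a feasible direction. For convex neighborhoods this holds for every $x'$.

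Consider an edge between consecutive stops, with unit direction $u$. Displacing its initial and final points by $v$ and $v'$ changes its length by at least $\langle u,v'-v\rangle$. Sum these bounds, add the lengths of the new edges within blocks, and group the terms by stop. Each stop other than the first and last contributes the left side of (3). This is nonnegative by Lemma 2: at turning points we use the hypothesis, and elsewhere $S\ge\theta=\pi$. The first and last stops contain the fixed depot, so their contributions are nonnegative by the triangle inequality. □

The following lemma embeds a local configuration in a globally optimal tour. We use it to prove sharpness.

**Lemma 3.** *Let $a,b$ be unit vectors at angle $\theta<\pi$, and let $V_1,\dots,V_m$ be compact convex sets containing $0$. Consider the instance with depot $a$ and neighborhoods $\delta V_1,\dots,\delta V_m,\{b\}$. Assume that some order in Σ serves $b$ last. Assume also that $S\ge\pi$ for all choices of feasible directions at $0$ whenever the $V_i$ are listed*

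- *as in an order of Σ that serves $b$ last, or*
- *as in the reverse of an order of Σ that serves $b$ first.*

*Then the tour $a\to0\to b\to a$ is optimal for all small $\delta>0$.*

*Proof.* We have $|a-v|\ge1-\langle a,v\rangle$, and likewise for $b$. By Lemma 2, a tour that serves $b$ first or last therefore has length at least $2+|a-b|$. Any other tour passes near $0$ both before and after $b$. Its length is at least $4-O(\delta)$, which exceeds $2+|a-b|$ for small δ. □

## 3 Optimality Conditions in the Plane

### 3.1 Wedge-Related Objects

Throughout this section, $d=2$. At a turning point we choose polar coordinates in which $u_a$ has angle $0$ and $u_b$ has angle θ.

**Definition 5 (Wedges and Sweep Costs).** For $(\theta-\pi)/2\le l\le r\le(\theta+\pi)/2$, the *wedge* $W[l,r]$ consists of the origin and all points with polar angle in $[l,r]$. Its *opening* is $r-l$. Its *sweep cost* is
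$$
\Lambda(l,r)=\begin{cases}
h(r-l)+|l|+|\theta-r| & \text{for odd height } h,\\
h(r-l)+\min\{|l|+|\theta-l|,\ |r|+|\theta-r|\} & \text{for even height } h,\\
(r-l)+|r|+|\theta-l| & \text{in the stock model.}
\end{cases}
$$

The next lemma lets a short chord reach any number of branches at once.

**Lemma 4.** *Let $W[\alpha,\alpha']$ have opening less than π, and let $C$ be a branch. Let $z,z'$ be nonzero points with polar angles $\alpha,\alpha'$, where $z=z'$ if $\alpha=\alpha'$. If $z$ and $z'$ are sufficiently close to $0$, the following hold.*

*(a) If $C\subseteq W[\alpha,\alpha']$, then $C$ meets $[z,z']$.*

*(b) If $C\subseteq W[\alpha,(\theta+\pi)/2]$ and $C$ has a nonzero point of polar angle less than α′, then $C$ meets $[z,z']\cup\{tz':t\ge1\}$.*

*Proof.* Let $G=\{sz+tz':s,t\ge0,\ s+t\ge1\}$. This set omits $0$ and contains every point of $W[\alpha,\alpha']$ of norm at least $\max\{|z|,|z'|\}$. In both cases, $C$ therefore meets $G$ and its complement. Being connected, $C$ meets the boundary of $G$ relative to the wedge assumed to contain $C$. That relative boundary is the set named in the conclusion. □

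### 3.2 Local Conditions

We can now state our main theorem.

**Theorem 2.** *Fix an order model from Definition 1, an angle $\theta\in[0,\pi)$, and a wedge $W=W[l,r]$.*

*(i) Suppose that $\Lambda(l,r)<\pi$. At every turning point of angle θ of a locally optimal tour, some neighborhood of the block has no branch contained in $W$. If that neighborhood is convex, it meets $W$ only at $p$.*

*(ii) Suppose that $\Lambda(l,r)\ge\pi$. Then some instance of the model has an optimal tour with a turning point $p$ of angle θ such that every neighborhood containing $p$ is a nondegenerate segment in $W$.*

*Proof.* (i) The claim about convex neighborhoods follows from the first claim, because a segment starting at $p$ is a branch. Suppose that every $i\in J$ has a branch $C_i\subseteq W$. After shrinking the branches, we may assume that all their points have norm less than $\min\{\eta,|a|,|b|\}$.

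Call a list of polar angles $(0,\alpha_1,\dots,\alpha_k,\theta)$ a *sweep* if its total variation is less than π. For a sweep and a small ε, Lemma 1 gives a path $a,z_0,\dots,z_{k+1},b$ that is shorter than $P$. The points $z_j$ have the listed angles and norms $O(\varepsilon)$. It suffices to serve each $i\in J$ at a point of $C_i$ on such a path, in an allowed order, as this contradicts local optimality. Every sweep used below has total variation $\Lambda(l,r)$.

*Precedence model.* Use $h+1$ intermediate angles alternating between $l$ and $r$. Start with $l$ if $h$ is odd, and with the cheaper of the two if $h$ is even. The path crosses $W$ along $h$ successive chords. By Lemma 4(a), each chord meets every $C_i$.

Serve customer $i$ on the $j$th chord if the longest chain ending at $i$ has $j$ elements. This respects the precedences within $J$. All other precedences are preserved because $J$ is consecutive in σ.

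*Stock model.* Let $Q$ be the stock on arrival at $p$, and write $q(A)=\sum_{i\in A}q_i$. Then $Q\ge0$ and $Q+q(J)\ge0$. Call $i$ a *supplier* if $q_i\ge0$ and a *consumer* otherwise.

If $l\ge0$, use the sweep $(0,l,r,l,\theta)$. If $r\le0$, use $(0,r,l,r,\theta)$. Each crosses $W$ twice, so we can serve all suppliers on the first crossing and all consumers on the second.

Now let $l<0<r$. Let $J^+$ consist of the customers with $C_i\subseteq W[0,r]$, and put $J^-=J\setminus J^+$. Each branch indexed by $J^-$ has a point of negative polar angle. There are two cases.

- If $Q+q(J^+)\ge0$, use the sweep $(0,r,l,\theta)$. By Lemma 4, the segment $[z_0,z_1]$ meets the branches of $J^+$, the segment $[z_1,z_2]$ meets all branches, and $[z_2,z_3]\cup[z_3,b]$ meets the branches of $J^-$. Set $(A,B)=(J^+,J^-)$.
- Otherwise $q(J^-)>0$, and we use the sweep $(0,l,r,0,\theta)$. By Lemma 4, the path $[a,z_0]\cup[z_0,z_1]$ meets the branches of $J^-$, the segment $[z_1,z_2]$ meets all branches, and $[z_2,z_3]$ meets the branches of $J^+$. Set $(A,B)=(J^-,J^+)$.

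In both cases $Q+q(A)\ge0$, and three consecutive pieces of the path meet the branches of $A$, of $J$, and of $B$, respectively. Serve the suppliers of $A$ on the first piece. Serve the consumers of $A$ and the suppliers of $B$ on the second, and the consumers of $B$ on the third. On these pieces the stock is at least $Q$, $Q+q(A)$, and $Q+q(J)$, respectively. The order is therefore allowed, which proves (i).

(ii) We apply Lemma 3 to copies of the unit segments $\mathsf L$ and $\mathsf R$ that leave the origin at angles $l$ and $r$.

In the stock model, take $q_0=0$ and give $\mathsf R$, $\mathsf L$ and $\{b\}$ the values $2$, $-1$ and $-1$. No allowed order serves $b$ first. The only one that serves $b$ last is $\mathsf R,\mathsf L,b$, and it has $S=\Lambda(l,r)\ge\pi$.

In the precedence model, take two disjoint chains of $h$ customers each,
$$\mathsf L\prec\mathsf R\prec\mathsf L\prec\cdots\qquad\text{and}\qquad\mathsf R\prec\mathsf L\prec\mathsf R\prec\cdots,$$
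and leave $b$ unconstrained. An allowed order of the segments, read in either direction, is a word containing both alternating words of length $h$ as subsequences. Its first letter, followed by the alternating word that starts with the other letter, forms an alternating subsequence of length $h+1$.

By the triangle inequality, $S$ is at least the angular length of that subsequence. The smaller of the two possible values is $\Lambda(l,r)$. For odd $h$ this uses $|l|+|\theta-r|\le|r|+|\theta-l|$, which holds because $l\le r$ and $\theta\ge0$. Hence $S\ge\pi$. □

The stock example is an instance of the M-M version, and also of the 1-M-1 version with capacity 2. The example of height 2 becomes a 1-1 instance, with the same optimum, when $b$ is replaced by a pickup and a delivery both located at $b$. The theorem is thus sharp for each of the three versions.

A wedge of opening ω centered on the bisector has $l=(\theta-\omega)/2$ and $r=(\theta+\omega)/2$. Substituting these values gives Table 1.

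**Table 1:** Sharp thresholds for wedges centered on the bisector.

| Problem | Sweep cost | Exclusion is guaranteed exactly when |
|---|---|---|
| TSPN | $\max\{\theta,\ 2\omega-\theta\}$ | $\omega<(\pi+\theta)/2$ |
| 1-M-1 and uncapacitated M-M | $2\omega+\theta$ | $\omega<(\pi-\theta)/2$ |
| Uncapacitated 1-1 | $2\omega+\max\{\omega,\theta\}$ | $\omega<\min\{\pi/3,\ (\pi-\theta)/2\}$ |

In all three pickup-and-delivery versions, exclusion of the wedge spanned by $T$ is guaranteed exactly when $\theta<\pi/3$. For $\theta\ge\pi/3$, the examples with $l=0$ and $r=\theta$ consist of segments along $P$. Thus even the first assertion of the GWW theorem does not extend to these versions.

### 3.3 Conditions for TSPN Solutions

Call a wedge $W[l,r]$ *subcritical* if it contains $T$ and has opening less than $(\pi+\theta)/2$. Its sweep cost for $h=1$ is $2(r-l)-\theta<\pi$.

**Corollary 1.** *Let $p$ be a turning point of an optimal planar TSPN tour γ, and let $W$ be a subcritical wedge. Some neighborhood $U_i$ satisfies $U_i\cap\gamma=\{p\}$ and has no branch at $p$ contained in $W$. Moreover:*

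*(a) if this $U_i$ is convex, then $U_i\cap W=\{p\}$;*

*(b) if this $U_i$ is connected and $\gamma\cap T=P$, then $U_i\cap T=\{p\}$.*

*Proof.* Whenever a neighborhood of the block meets the curve at a time other than this stop, serve its customer at that other time. At least one customer remains at the stop, since otherwise the corner could be cut. We obtain an optimal tour with the same curve, in which every neighborhood of the block meets γ only at $p$. The curve also passes through $p$ only once. Theorem 2 now gives the main assertion and (a).

For (b), we may assume $\theta>0$, since otherwise $T=P$. The curve divides a small disk around $p$ into two open sectors, on which its winding numbers differ by one. Let Ω be the set of points off γ that have the same winding number as the sector inside $T$. The set $T\setminus P$ is connected and misses γ, so it lies in Ω.

Put $C=(U_i\cap\Omega)\cup\{p\}$. Since $U_i\cap\gamma=\{p\}$, the map $U_i\to C$ that fixes $C$ and sends all other points to $p$ is continuous. Hence $C$ is compact and connected. If $C\ne\{p\}$, it contains a branch inside the small disk. This branch lies in $T\subseteq W$, a contradiction. □

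The neighborhood in Corollary 1 is active, so the corollary contains the first assertion of the GWW theorem. For convex neighborhoods it replaces the triangle by an unbounded wedge, whose opening can exceed π/2 even when the triangle is degenerate. The hypothesis $\gamma\cap T=P$ in (b) cannot be dropped.

**Proposition 1.** *There is a planar TSPN instance with connected neighborhoods and an optimal tour such that, at one turning point, every active neighborhood meets the interior of $T$.*

*Proof.* Let $p_0=(0,1)$, $a=(-3,0)$, $b=(3,0)$ and $p=(0,4)$. For $0<\delta\le1$, let $U_1$ be the segment from $p$ to $(0,4-\delta)$. Let $U_2$ be the polygonal arc
$$p\to(0,5)\to(-4,5)\to(-4,-1)\to(0,-1)\to(0,\tfrac12).$$
Put $U_3=\{a\}$ and $U_4=\{b\}$. Let γ be the tour $p_0\to a\to p\to b\to p_0$. The active neighborhoods at $p$ are $U_1$ and $U_2$, and both meet the interior of $T$. Note also that $U_2\cap\gamma=\{p\}$.

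The only feasible direction of $U_2$ at $p$ points upward, so $S\ge2\pi-\theta>\pi$ there. The singletons have no feasible directions. By Theorem 1, γ is locally optimal for $\delta=1$, and hence for all $\delta\le1$ with the same η.

Suppose that shorter tours exist for a sequence $\delta\to0$. Pass to a subsequence with a constant order and convergent service points. The limit tour visits $p_0,a,b,p$ and a point $y\in U_2$, and it is no longer than γ.

Up to reversal, γ is the unique shortest tour of the first four points: its length is $10+2\sqrt{10}$, while the other two have length $14+\sqrt{10}$. The limit tour is thus γ or its reverse, with $y$ inserted on an edge. It follows that $y=p$ and that customers 1 and 2 are consecutive. After reversal if necessary, the shorter tours have a rearranged order and service points converging to those of γ. This contradicts local optimality, so γ is optimal for small δ. □

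In this example, $U_2$ enters the triangle through its base without crossing the tour. The proof in the preprint of Gao et al. does not cover that possibility.

For locally star-shaped neighborhoods, the wedge condition is also sufficient.

**Corollary 2.** *Consider a planar TSPN tour whose neighborhoods are locally star-shaped at their service points.*

*(i) The tour is locally optimal if and only if, at every turning point, each subcritical wedge is disjoint from $D_i$ for some $i\in J$.*

*(ii) If the neighborhoods are convex and this condition holds at a turning point, then it holds with $J$ replaced by a subset of at most two customers.*

*(iii) Suppose that the neighborhoods are disks of positive radius. For a disk with $p$ on its boundary, let $\xi_i$ be the signed angle from the bisector of $u_a,u_b$ to its outer normal. The condition holds at $p$ if and only if there are $i,j\in J$, possibly equal, with*
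$$\xi_j\le0\le\xi_i\qquad\text{and}\qquad\xi_i-\xi_j\le(\pi-\theta)/2 .$$

*Proof.* (i) Directions that lie in one subcritical wedge have $S<\pi$ when sorted by angle. Conversely, a path of length less than π from $u_a$ to $u_b$ on the unit circle lifts to a real path from $0$ to θ. Its range $[l,r]$ contains $[0,\theta]$ and satisfies $2(r-l)-\theta<\pi$, so $W[l,r]$ is subcritical. The claim now follows from Theorem 1(ii).

(ii) Put $\beta=(\pi-\theta)/2$. The subcritical wedges are the sets $W[-s,\theta+t]$ with $s,t\ge0$ and $s+t<\beta$. Discard the customers for which $D_i$ meets $W[0,\theta]$, since these sets meet every such wedge.

For each remaining customer, let $\lambda_i$ be the infimum of the clockwise angles from $u_a$ to $D_i$. Let $\rho_i$ be the infimum of the counterclockwise angles from $u_b$ to $D_i$. Both are infinite if $D_i$ is empty. We have $\lambda_i+\theta+\rho_i\ge\pi$, since otherwise convexity would give $u_a\in D_i$. Thus $\lambda_i\ge\beta$ or $\rho_i\ge\beta$.

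If both inequalities hold for some customer, that customer alone suffices. Otherwise define
$$\lambda^*=\max\{\lambda_i:\rho_i\ge\beta\},\qquad\rho^*=\max\{\rho_j:\lambda_j\ge\beta\},$$
where an empty maximum is $0$. For a subcritical wedge to meet every $D_i$, it is necessary that $s\ge\lambda^*$ and $t\ge\rho^*$, and it is sufficient that both inequalities be strict. The condition therefore holds exactly when $\lambda^*+\rho^*\ge\beta$. In that case the two maximizers already enforce it.

(iii) A disk is retained in the preceding argument exactly when $p$ is on its boundary and $|\xi_i|\le\beta$. Then $\lambda_i=\beta-\xi_i$ and $\rho_i=\beta+\xi_i$, and substitution gives the claim. □

For $i=j$, part (iii) is the usual reflection law. In general, it says that two normals enclose the bisector and differ by at most half the angle through which the vehicle turns.

## 4 Optimality Conditions in Higher Dimensions

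For $d\ge3$, no cone with nonempty interior is excluded for all convex neighborhoods. Indeed, every open spherical cap contains finite sets of directions whose shortest visiting path is longer than π, and Lemma 3 applies to segments in those directions.

Balls behave differently. Let $w=(u_a+u_b)/|u_a+u_b|$ be the bisector. A ball with outer unit normal ν at $p$ and $\langle\nu,w\rangle>0$ misses the open circular cone with apex $p$, axis $w$ and half-angle $\arcsin\langle\nu,w\rangle$. It meets every wider such cone.

We use the following inequality of Nazarov (Ghomi and Wenk, 2024, Theorem 5.1). There is an absolute constant $c>0$ such that any curve in $\mathbb R^k$ whose convex hull contains a ball of radius ρ has length at least $c\,k^{3/2}\rho$.

**Theorem 3.** *Let $d\ge3$.*

*(i) At every turning point of a locally optimal TSPN tour of balls of positive radius, some ball of the block has $p$ on its boundary and satisfies $\langle\nu,w\rangle\ge\frac18d^{-3/2}$.*

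*(ii) There is an absolute constant $K$ with the following property. For every $\theta\in[0,\pi)$, some TSPN instance consisting of balls and one singleton has an optimal tour with a turning point $p$ of angle θ at which every neighborhood containing $p$ is a ball with $p$ on its boundary and $\langle\nu,w\rangle\le Kd^{-3/2}$.*

*Proof.* Choose an orthonormal basis $w,e,f_1,\dots,f_{d-2}$ such that
$$u_a=\cos(\theta/2)\,w-\sin(\theta/2)\,e,\qquad u_b=\cos(\theta/2)\,w+\sin(\theta/2)\,e .$$
The feasible directions of a ball with outer normal ν form the open hemisphere $\langle u,\nu\rangle<0$. At an interior point, all directions are feasible.

(i) Put $s=\frac18d^{-3/2}$. By Theorem 1, it suffices to construct a spherical curve from $u_a$ to $u_b$, of length less than π, that meets every such hemisphere with $\langle\nu,w\rangle<s$. Set
$$\beta=\frac{\pi-\theta}{2},\qquad\chi=\frac\pi2-\frac{3\beta}4\in\Big[\frac\pi8,\frac\pi2\Big),\qquad\kappa=\arctan(2s\sqrt d).$$
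On the unit sphere of $e^\perp$, travel from $w$ to each of the points $\cos\kappa\,w\pm\sin\kappa\,f_k$ and back. Then repeat the whole circuit once. This gives a unit-speed curve $y(t)$, $0\le t\le\ell$, with $\ell=8(d-2)\kappa\le2$.

On the two-dimensional unit sphere, take the shortest arc from latitude $-\chi$ and longitude $0$ to latitude χ and longitude ℓ. Let $g(t)$ be its latitude at longitude $t$. Then $g$ is negative for $t<\ell/2$ and positive for $t>\ell/2$. The length $L$ of the arc satisfies
$$\cos(L/2)=\cos\chi\cos(\ell/2)\ge\tfrac12\sin(3\beta/4)>\sin(\beta/4),$$
where the last inequality uses $0<\beta/4\le\pi/8$. Hence $L<\pi-\beta/2$.

The curve $u(t)=\cos g(t)\,y(t)+\sin g(t)\,e$ also has length $L$. Its endpoints $\cos\chi\,w\mp\sin\chi\,e$ are at distance $\beta/4$ from $u_a$ and $u_b$, respectively. Adding these two arcs gives a curve from $u_a$ to $u_b$ of length less than π.

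Now let $\langle\nu,w\rangle<s$, and suppose that neither $u(0)$ nor $u(\ell)$ lies in the hemisphere of ν. Then $0\le\langle\nu,w\rangle<s$ and $|\langle\nu,e\rangle|\le s\cot\chi<3s$. Since $1-10s^2\ge1/4$, some $k$ satisfies $|\langle\nu,f_k\rangle|\ge1/(2\sqrt d)$. By the choice of κ, one of the points $\cos\kappa\,w\pm\sin\kappa\,f_k$ then has negative inner product with ν. The curve $y$ visits that point once with $g<0$ and once with $g>0$. At one of these times, $\langle u(t),\nu\rangle<0$.

(ii) Now put $s=80/(c(d-1)^{3/2})$. We construct balls with $\langle\nu,w\rangle\le2s$ for which $S\ge\pi$ in every ordering. Lemma 3 then completes the proof.

If $s>1/2$, take one ball with normal $w$. Its feasible directions satisfy $\langle u,u_a\rangle+\langle u,u_b\rangle<0$, so $S>\pi$.

If $s\le1/2$, choose a finite $(s/10)$-net of the set of unit vectors $\nu\in e^\perp$ with $\langle\nu,w\rangle\le s$. For each ν in the net, take the unit ball centered at $-\nu$. Suppose that some ordering $\nu_1,\dots,\nu_m$ admits feasible directions $u_1,\dots,u_m$ with $S<\pi$. Put $u_0=u_a$ and $u_{m+1}=u_b$, and write
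$$u_j=\cos\chi_j\,y_j+\sin\chi_j\,e,\qquad y_j\in e^\perp,\quad|y_j|=1,\quad|\chi_j|<\pi/2 .$$
Then $y_0=y_{m+1}=w$, and $\langle y_j,\nu_j\rangle<0$ for $1\le j\le m$.

We first show that the closed spherical polygon $y_0,\dots,y_{m+1}$ has length less than π. Suppose otherwise, and let $\ell_j$ be its length up to $y_j$. Place points on the two-dimensional sphere at latitudes $\chi_j$ and longitudes $\min\{\ell_j,\pi\}$. By the spherical law of cosines, their consecutive distances are at most $\angle(u_j,u_{j+1})$. The first and last points are antipodal, so $S\ge\pi$, a contradiction.

Let $w'$ be the point halfway along this polygon. Then $\angle(w,y_j)+\angle(y_j,w')\le\pi/2$ for every $j$. The vector $Z=w+w'$ therefore satisfies $|Z|\le2$ and $\langle y_j,Z\rangle\ge1$.

Next we show that $H=\operatorname{conv}\{0,y_0,\dots,y_m\}$ contains the ball of $e^\perp$ with center $w/2$ and radius $s/16$. By separation, it suffices to find, for each unit vector $v\in e^\perp$, a point $y\in H$ with
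$$\langle y-w/2,\,v\rangle\le-s/16. \tag{4}$$
If $\langle v,w\rangle\ge s/8$, take $y=0$. If $\langle v,w\rangle\le-s/8$, take $y=w$.

In the remaining case, put $v'=v+sZ/4$. Then $3/4\le|v'|\le5/4$ and $\langle v',w\rangle\le5s/8$. Thus $v'/|v'|$ lies within $s/10$ of some $\nu_j$, which gives $\langle y_j,v'\rangle\le s/8$. It follows that $\langle y_j,v\rangle\le-s/8$, and $y=y_j$ satisfies (4).

The polygonal path $0,y_0,\dots,y_m$ has length less than $1+\pi$, and its convex hull is $H$. Nazarov's inequality requires its length to be at least $c(d-1)^{3/2}s/16=5$. This contradiction shows that $S\ge\pi$. □

## 5 Concluding Remarks

We determined which wedges are always excluded at a turning point of a planar tour, for TSPN and for the precedence and stock models. For convex neighborhoods, the conclusion concerns the entire wedge. For general compact neighborhoods it concerns branches at the turning point, and Proposition 1 shows that connectedness alone does not give the stronger form. For balls without order constraints, the excluded cone has opening of order $d^{-3/2}$.

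Our results concern the local condition of Gao et al. and leave their global condition unchanged. Two questions remain open here: the sharp wedges for the M-M and 1-1 versions when the capacity binds, and the exact cone for balls in three dimensions.
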